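\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\inD}{\stackrel{d}{\longrightarrow}}
\newcommand{\dand}{\quad\text{and}\quad}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{Closed-Form Corrections to Surrogate Estimators\\ Without Rate Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a limiting parameter value, an estimating equation with no explicit root can often be replaced by a surrogate that has one. The main theorem of Teplitsky and Zimmerman bounds the distance between the two roots by $2\Delta_n/a_n$, where $\Delta_n$ is the equation error and $a_n$ measures the conditioning of the surrogate. This bound is negligible relative to sampling error only if the parameter approaches its limit quickly. Under polynomial regularity bounds and an algebraic identifiability condition, we construct a corrected estimator for which the bound becomes $n^{-K}\Delta_n/a_n$, for any prescribed $K$. The correction is one formula whose length depends on neither the sample size nor the parameter sequence. In the gamma, gamma regression, zeta, von Mises, and generalized Pareto models, it removes every requirement that the parameter approach its limit quickly. It also gives efficient closed-form estimators for regular families whose densities solve an algebraic differential equation and are identifiable over the complex numbers. In the other direction, we show that no elementary function of the sample size and the sufficient statistic can remove the rate restriction for the gamma shape.
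\end{abstract}

\tableofcontents

\section{Introduction}

A Z-estimator is a solution $\hat\theta_n$ of a random equation $q_n(\theta)=0$, the leading example being a maximum likelihood estimator (MLE). Few such equations have explicit solutions, and a sizable literature looks for explicit substitutes. \citet{YC} give one for the gamma family, \citet{Ramos} derive them from auxiliary estimating equations, and \citet{Ebner} derive them from Stein identities, attaining efficiency in a second step. These constructions treat a fixed parameter and depend on finding an unbiased equation that can be solved explicitly.

\citet{TZ}, henceforth TZ, let the parameter $\theta_n$ tend to a limiting value and replace $q_n$ by a solvable truncation of its expansion there. In suitable coordinates $u=\phi(\theta)$, their main result (Theorem~2 of TZ) says that the surrogate root $\tilde u_n$ and the exact root $\hat u_n$ satisfy
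\begin{equation}\label{eq:TZ}
\PP\left(\|\tilde u_n-\hat u_n\|\le\frac{2\Delta_n}{a_n}\right)\longrightarrow1 .
\end{equation}
Here $\Delta_n$ is the uniform distance between the two equations and $a_n$ is a lower scale for the singular values of the surrogate Jacobian. Truncation error does not shrink as data accumulate, so each example in TZ carries a condition linking $\theta_n$ to $n$. They ask how far closed-form corrections can relax these conditions, whether control can be made uniform over parameter sequences, and whether agreement can be extended beyond first order.

In this paper, we address all three questions. Under conditions that hold in each of their examples, we construct for every $K>0$ a closed-form estimator $u_n^*$ such that
\begin{equation}\label{eq:new}
\PP\left(\|u_n^*-\hat u_n\|\le\frac{\Delta_n}{n^{K}a_n}\right)\longrightarrow1,
\end{equation}
however slowly $\theta_n$ moves. The number of operations and sample averages in its formula does not grow with $n$.

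The gamma family shows what is gained. For a sample from $\mathrm{Gamma}(\alpha_n,\beta)$ with known rate $\beta$, the MLE solves $\psi(\hat\alpha_n)=S_n$, where $\psi$ is the digamma function and $S_n=n^{-1}\sum_i\log(\beta X_i)$. The surrogate root $\tilde\alpha_n=1/2+e^{S_n}$ is first-order equivalent to the MLE when $\alpha_n^3/n\to\infty$. The standard way to improve an approximate estimator is to take Newton steps \citep{LeCam,Robinson,Andrews,KS}. We show in Section~\ref{sub:known} that this only moves the restriction: $k$ steps from the surrogate root give equivalence exactly when $\alpha_n^{2^{k+3}-5}/n\to\infty$. We also show that when $\alpha_n=\log n$, no formula built from $n$ and $S_n$ by arithmetic, exponentials and logarithms is asymptotically normal about $\alpha_n$. By contrast, our estimator satisfies, for every $\nu\geq0$,
\begin{equation}\label{eq:gammaunif}
\sup_{\alpha\ge1}\PP_\alpha^{\otimes n}\left(|\alpha_n^*-\hat\alpha_n|>\frac1{n^K\alpha}\right)=o(n^{-\nu}).
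\end{equation}

The strategy is to pair the surrogate root with a pilot estimator that has the opposite weakness. Suppose that the surrogate has error $\varepsilon$ and the pilot has error $n^{-b}\varepsilon^{-M}$, so that the pilot may be useless near the limiting value. The smaller of these errors is at most $n^{-b/(M+1)}$ for every $\varepsilon$. A projection attains a polynomial rate of this kind, and a fixed number of Newton steps then suffices. The projection resembles the limited translation rules of \citet{EM}.

The main difficulty is to find the pilot in closed form. We prove that a polynomial system that determines its parameter over $\C$ has a stable approximate inverse given by one rational formula, valid even at singular points. This covers differentially algebraic densities, through kernel estimates of their derivatives. The generic link between identifiability and rational formulas is known in control theory \citep{LG,Hong}, and estimated derivatives are used there for algebraic parameter estimation \citep{Bassik}. \citet{BS} obtain polynomial rates for polynomial moment problems by grid search, and \citet{KN} study functions that are rational on each stratum of a variety. What we need beyond these results is a single formula with an error bound that is uniform across strata.

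Section~\ref{sec:theory} contains the theory, Sections~\ref{sec:gamma} and~\ref{sec:more} the examples, and Section~\ref{sec:disc} a discussion. Two technical lemmas are proved in the appendix.

\section{Theory and Practical Guidance}\label{sec:theory}

\subsection{Setup}

The data $X_1,\dots,X_n$ have law $\PP_{n,\theta}$, with $\theta\in\Theta\subseteq\R^d$. Let $\mathcal R$ be a collection of parameter sequences, and let $\phi$ be a one-to-one chart such that $u_n=\phi(\theta_n)$ is bounded along each of them. This includes the vanishing charts of TZ, for which $u_n\to0$, and it also allows constant sequences. In chart coordinates, the exact and surrogate equations are $Q_n(u)=0$ and $\tilde Q_n(u)=0$, with selected roots $\hat u_n$ and $\tilde u_n$. We write $J_f$ for the Jacobian of $f$ and $\|\cdot\|$ for the Euclidean and operator norms. Probabilities refer to $\PP_{n,\theta_n}$, and the constant $C$ may change between appearances.

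The hypotheses of \eqref{eq:TZ} are the following. With probability tending to one, both roots lie in a deterministic convex set $D_n$, the map $\tilde Q_n$ is $C^1$ near $D_n$, and a matrix $J_n$ has smallest singular value at least $a_n$. In addition, $\sup_{D_n}\|J_{\tilde Q_n}-J_n\|=\op(a_n)$. The equation error is $\Delta_n=\sup_{D_n}\|\tilde Q_n-Q_n\|$.

If formulas could grow with $n$, any convergent algorithm would count as a closed form. We therefore use a strict definition.

\begin{defi}
A statistic has \emph{fixed closed form} if it is produced from $n$, $X_1$ and real constants by a finite list of instructions that depends on neither $n$ nor the parameter. An instruction either applies an arithmetic operation, the absolute value, an elementary function or a standard special function to earlier outputs, or takes the average or minimum over $i$ of a fixed expression of this kind in the $i$th observation and earlier outputs. An undefined instruction returns zero.
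\end{defi}

We assume throughout that $\tilde u_n$ has fixed closed form, and that $Q_n(u)$, $J_{Q_n}(u)$ and $\phi^{-1}(u)$ do too when $u$ is supplied as an input. The next definition adapts the stochastic domination notation of random matrix theory.

\begin{defi}
Fix $\nu\ge0$. Events hold \emph{with high probability} if their probability is $1-o(n^{-\nu})$. We write $Y_n\prec Z_n$ if, for every $\delta>0$, $Y_n\le n^\delta Z_n$ with high probability.
\end{defi}

The relation $\prec$ is preserved by sums and products of nonnegative variables. The setting of TZ is $\nu=0$, where $Y_n=\Op(Z_n)$ implies $Y_n\prec Z_n$. Larger $\nu$ is needed only for higher-order statements.

\begin{defi}
Let $V\subseteq\C^N$ be the nonempty common zero set of some real polynomials, and let $H$ and $G$ be vector-valued real polynomial maps on $\C^N$. The triple $(V,H,G)$ is \emph{identifying} if $H(y)=H(z)$ implies $G(y)=G(z)$ for all $y,z\in V$. The \emph{trivial triple} has $V=\C^N$ and $H(y)=G(y)=y$.
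\end{defi}

Here $H(y)$ represents estimable features of the model, such as moments, and $G(y)$ the quantities that we want to recover. No rank condition is imposed on $H$.

\subsection{Root Stability Without Rate Restrictions}

Our first theorem is deterministic. It recovers $G(y)$ from a noisy value of $H(y)$ by a formula of ridge regression type.

\begin{thm}\label{thm:inverse}
Let $(V,H,G)$ be identifying. There are integers $L,q\ge1$, scalar real polynomials $A_j$, vector-valued real polynomials $B_j$, and a constant $C_0$ such that the rational function
\begin{equation}\label{eq:Phi}
\Phi(\lambda,t)=\frac{\sum_{j=1}^L\omega_j^2A_j(t)B_j(t)}{1+\sum_{j=1}^L\omega_j^2A_j(t)^2},
\qquad \omega_j=\lambda^{(2q)^{L-j}},
\end{equation}
satisfies, for all $\lambda\ge1$, all real $y\in V$ and all real $t$,
\begin{equation}\label{eq:inverse}
\|\Phi(\lambda,t)-G(y)\|\le C_0\,(1+\|y\|+\|t\|)^{C_0}\left(\lambda^{-1}+\lambda^{C_0}\|t-H(y)\|\right).
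\end{equation}
\end{thm}

\begin{proof}
Take $A_j$ and $B_j$ from Lemma~\ref{lem:strata}, and put $g_j=A_j\circ H$ and $r_j=B_j\circ H-g_jG$. The $g_j$ have no common zero on $V$, and $r_j$ vanishes at every point of $V$ where $g_1=\dots=g_{j-1}=0$. In particular, $r_1=0$ on $V$.

By Hilbert's Nullstellensatz, the constant $1$ is a polynomial combination of $g_1,\dots,g_L$ on $V$. Also, for some $q$, the $q$th power of each coordinate of each $r_j$ is a polynomial combination of $g_1,\dots,g_{j-1}$ on $V$. Hence, with $P=C(1+\|y\|)^C$ and $C$ large, we have on $V$
\[
1\le P\max_j|g_j|,\qquad \|r_j\|\le P\max_{i<j}|g_i|^{1/q}\quad(j\ge2),\qquad\|G\|\le P .
\]
Fix a real $y\in V$ and set $S=(1+\sum_j\omega_j^2g_j^2)^{1/2}$. Since $\omega_j\ge\lambda$, we have $S\ge\max(1,\lambda/P)$. For $i<j$, we have $|g_i|\le S/\omega_{j-1}=S/\omega_j^{2q}$, and so
\[
\frac{\omega_j\|r_j\|}{S}\le\frac{PS^{1/q-1}}{\omega_j}\le\frac P\lambda .
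\]
Using $\omega_j|g_j|\le S$, we obtain
\[
\|\Phi(\lambda,H(y))-G(y)\|=\frac{\bigl\|\sum_j\omega_j^2g_jr_j-G\bigr\|}{S^2}
\le\sum_{j=2}^L\frac{\omega_j\|r_j\|}{S}+\frac PS\le\frac{LP+P^2}{\lambda}.
\]
The denominator in \eqref{eq:Phi} is at least one, so the quotient rule bounds the derivative of $\Phi$ in $t$ by $C\omega_1^4(1+\|t\|)^C$. Integrating along the segment from $H(y)$ to $t$ gives \eqref{eq:inverse}.
\end{proof}

\begin{rem}
For the cusp $H(y)=(y^2,y^3)$ with $G(y)=y$, the construction gives $\Phi(\lambda,t)=\lambda^8t_1t_2/(1+\lambda^2+\lambda^8t_1^2)$. Identifiability over $\R$ alone would not suffice. If \eqref{eq:inverse} held for $H(y)=y+y^3$ and $G(y)=y$, then $H^{-1}(t)=\lim_{\lambda\to\infty}\Phi(\lambda,t)$ would be rational outside a finite set, whereas it grows like $t^{1/3}$.
\end{rem}

We now state the statistical conditions. They involve constants $b>0$ and $M\ge0$, and a statistic $\varepsilon_n$ of fixed closed form that lies in $(0,1]$ with high probability. Typically $\varepsilon_n$ is a power of $\min(1,\|\tilde u_n\|)$. Along each sequence in $\mathcal R$, we measure errors by $\|v\|_n=\|R_nv\|$, where the nonsingular matrices $R_n$ may depend on $\theta_n$ and need not be known.

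\begin{description}
\item[(C1)] \emph{Accuracy of the surrogate.} We have $\|R_n^{-1}\|\prec1$, $\|R_n\|\prec\varepsilon_n^{-M}$, and $\|\tilde u_n-\hat u_n\|_n\prec\varepsilon_n+n^{-b}$.

\item[(C2)] \emph{Regularity of the exact root.} We have $\|\hat u_n-u_n\|\prec n^{-b}\varepsilon_n^{-M}$. For every $\delta>0$, with high probability, $Q_n(\hat u_n)=0$, the matrix $J_{Q_n}(\hat u_n)$ is nonsingular, and
\[
f_n(x)=R_nJ_{Q_n}(\hat u_n)^{-1}Q_n(\hat u_n+R_n^{-1}x)
\]
is defined and has an $n^\delta$-Lipschitz Jacobian on $\{\|x\|\le n^{-\delta}\}$.

\item[(C3)] \emph{Algebraic identifiability.} There are an identifying triple $(V,H,G)$, a closed-form map $\Psi$, and a statistic $T_n$ of fixed closed form, none depending on the sequence, with the following property. For some possibly random $y_n\in V\cap\R^N$ and $\ell_n\ge1$, with high probability $u_n=\Psi(G(y_n))$ and $\Psi$ is $\ell_n$-Lipschitz on the closed ball of radius $1/\ell_n$ about $G(y_n)$. Moreover,
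\[
\ell_n+\|y_n\|\prec\varepsilon_n^{-M}\dand\|T_n-H(y_n)\|\prec n^{-b}\varepsilon_n^{-M}.
\]
\end{description}

The last bound in (C1) is the one that \eqref{eq:TZ} supplies: for $\nu=0$, it holds when $\|R_n\|\Delta_n/a_n\prec\varepsilon_n+n^{-b}$. All three conditions remain true if $b$ is decreased or $M$ is increased, so crude estimates suffice. None of them requires $\varepsilon_n$ to decay at any rate.

Let $\Pi(v;z,\rho)=z+\rho(v-z)/\max(\rho,\|v-z\|)$ be the projection of $v$ onto the closed ball with center $z$ and radius $\rho$. For constants $c$ and $M'$, define
\begin{equation}\label{eq:est}
\begin{aligned}
\check u_n&=\Pi\bigl(\Psi(\Phi(n^{2c},T_n));\,0,\,\log n\bigr),\\
u_n^{(0)}&=\Pi\bigl(\tilde u_n;\,\check u_n,\,n^{-c}\varepsilon_n^{-M'}\bigr),\\
u_n^{(j+1)}&=u_n^{(j)}-J_{Q_n}\bigl(u_n^{(j)}\bigr)^{-1}Q_n\bigl(u_n^{(j)}\bigr).
\end{aligned}
\end{equation}
For each fixed $k$, the statistic $u_n^{(k)}$ has fixed closed form. The following is our main result.

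\begin{thm}\label{thm:main}
Suppose that (C1) and (C2) hold along every sequence in $\mathcal R$.
\begin{enumerate}
\item[(i)] If (C3) also holds, there are $c,M',\gamma>0$, depending only on $b$, $M$ and $(V,H,G)$, such that for every $k\ge0$ and along every sequence in $\mathcal R$,
\begin{equation}\label{eq:main}
\|u_n^{(k)}-\hat u_n\|_n\le n^{-\gamma(2^k-1)}\,\|\tilde u_n-\hat u_n\|_n
\quad\text{with high probability.}
\end{equation}
In particular, under the hypotheses of \eqref{eq:TZ} and with $R_n$ a multiple of the identity, $u_n^*=u_n^{(k)}$ satisfies \eqref{eq:new} whenever $\gamma(2^k-1)>K$.
\item[(ii)] Conversely, suppose that for some $K>0$ a statistic $u_n^*$ of fixed closed form satisfies $\|u_n^*-\hat u_n\|_n\le n^{-K}\|\tilde u_n-\hat u_n\|_n$ with high probability along every sequence in $\mathcal R$. Then (C3) holds with $\min(b,K)$ in place of $b$.
\end{enumerate}
\end{thm}

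\begin{proof}
We first bound the error of the pilot $\check u_n$. Put $c=b/(2C_0+2)$ and $\lambda=n^{2c}$, so that $\lambda^{C_0}n^{-b}=\lambda^{-1}$. By (C3), both $\|y_n\|$ and $\|T_n\|$ are dominated by a fixed power of $1/\varepsilon_n$. Theorem~\ref{thm:inverse} therefore gives a constant $M_1>0$ with
\[
e_n=\|\Phi(\lambda,T_n)-G(y_n)\|\prec n^{-2c}\varepsilon_n^{-M_1}.
\]
For large $n$, we have $\|u_n\|\le\log n$. If $e_n\le1/\ell_n$, then $\|\check u_n-u_n\|\le\ell_ne_n$, because projection onto a ball is 1-Lipschitz. Otherwise, $\|\check u_n-u_n\|\le2\log n\le2\ell_ne_n\log n$. Set $M'=M_1+2M$ and $\rho_n=n^{-c}\varepsilon_n^{-M'}$. Since $2c\le b$, the bounds on $\ell_n$, $\|R_n\|$ and $\|\hat u_n-u_n\|$ give
\begin{equation}\label{eq:pilot}
\|\check u_n-\hat u_n\|_n\prec n^{-c}\rho_n .
\end{equation}

Next, we show that with high probability
\begin{equation}\label{eq:noharm}
\|u_n^{(0)}-\hat u_n\|_n\le\|\tilde u_n-\hat u_n\|_n .
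\end{equation}
We may assume that $\|\check u_n-\hat u_n\|_n\le n^{-2c/3}\rho_n$, that $\|R_n^{-1}\|\le n^{c/3}$, and that $n^{c/3}\ge2$. If $\|\tilde u_n-\check u_n\|\le\rho_n$, then $u_n^{(0)}=\tilde u_n$. If not, then
\[
\|\tilde u_n-\check u_n\|_n\ge n^{-c/3}\rho_n\ge2\|\check u_n-\hat u_n\|_n,
\]
and hence $\|\check u_n-\hat u_n\|_n\le\|\tilde u_n-\hat u_n\|_n$. As $u_n^{(0)}$ is a convex combination of $\check u_n$ and $\tilde u_n$, \eqref{eq:noharm} follows.

Now put $c'=c/(M+M'+1)\le b$. On the event $\varepsilon_n\le n^{-c'}$, condition (C1) and \eqref{eq:noharm} give $\|u_n^{(0)}-\hat u_n\|_n\prec n^{-c'}$. On its complement, \eqref{eq:pilot} gives
\[
\|u_n^{(0)}-\hat u_n\|_n\le\|R_n\|\rho_n+\|\check u_n-\hat u_n\|_n\prec n^{-c}\varepsilon_n^{-M-M'}\le n^{-c'}.
\]
Thus $\|u_n^{(0)}-\hat u_n\|_n\le n^{-3c'/4}$ with high probability, whatever the size of $\varepsilon_n$.

The last step is the classical affine-invariant analysis of Newton's method \citep{DH}. Let $\delta=c'/4$, $\gamma=c'/2$ and $x_j=R_n(u_n^{(j)}-\hat u_n)$. The $x_j$ are the Newton iterates for $f_n$, which satisfies $f_n(0)=0$ and $J_{f_n}(0)=I$. On the event in (C2), if $n^\delta\|x_j\|\le1/2$, then $\|J_{f_n}(x_j)^{-1}\|\le2$ and
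\[
\|x_{j+1}\|=\Bigl\|J_{f_n}(x_j)^{-1}\int_0^1\bigl[J_{f_n}(x_j)-J_{f_n}(tx_j)\bigr]x_j\,dt\Bigr\|\le n^\delta\|x_j\|^2 .
\]
With high probability, $n^\delta\|x_0\|\le n^{-\gamma}\le1/2$, so induction yields $\|x_k\|\le n^{-\gamma(2^k-1)}\|x_0\|$. Together with \eqref{eq:noharm}, this proves \eqref{eq:main}. Combining \eqref{eq:main} with \eqref{eq:TZ} gives \eqref{eq:new}.

For (ii), condition (C1) gives $\|u_n^*-\hat u_n\|\prec n^{-K}$, and then (C2) gives $\|u_n^*-u_n\|\prec n^{-\min(b,K)}\varepsilon_n^{-M}$. Take the trivial triple, $\Psi$ the identity, $T_n=u_n^*$ and $y_n=u_n$.
\end{proof}

Since $R_n$ may be any matrix satisfying the conditions, \eqref{eq:main} improves the matrix-scaled bound in Proposition~2 of TZ by the same factor.

\begin{rem}
The hypotheses of \eqref{eq:TZ} alone allow no improvement in order. If $\tilde Q_n(u)=u$ and $Q_n(u)=u-\max(-\Delta_n,\min(u,\Delta_n))$, then every point of $[-\Delta_n,\Delta_n]$ is an exact root, and no estimator is closer than $\Delta_n$ to both endpoints. Some condition such as (C2) is therefore needed. Given (C1) and (C2), part (ii) shows that (C3) cannot be weakened.
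\end{rem}

The next corollary turns \eqref{eq:main} into distributional and uniform statements.

\begin{coro}\label{cor:transfer}
Assume (C1)--(C3), and let the matrices $\Sigma_n=\Sigma_n(\theta_n)$ satisfy $\|\Sigma_nR_n^{-1}\|\,\|\tilde u_n-\hat u_n\|_n\prec n^{K_0}$ for a fixed $K_0$. For every $K>0$, there is a $k$ such that $W_n^*=\Sigma_n(u_n^{(k)}-u_n)$ and $\hat W_n=\Sigma_n(\hat u_n-u_n)$ satisfy $\|W_n^*-\hat W_n\|\le n^{-K}$ with high probability. Consequently, they have the same weak limits, and uniformly over Borel sets $E$,
\[
|\PP(W_n^*\in E)-\PP(\hat W_n\in E)|\le\PP\bigl(\dist(\hat W_n,\partial E)\le n^{-K}\bigr)+o(n^{-\nu}).
\]
If $\mathcal R$ contains every sequence in a set $\Theta_0$, the $o(n^{-\nu})$ bounds are uniform over $\Theta_0$.
\end{coro}

\begin{proof}
Choose $k$ with $\gamma(2^k-1)>K+K_0$ and apply \eqref{eq:main}. If exactly one of $W_n^*$ and $\hat W_n$ lies in $E$, the segment between them meets $\partial E$. For uniformity, choose $\theta_n\in\Theta_0$ at which the probability of $\|W_n^*-\hat W_n\|>n^{-K}$ is at least half of its supremum.
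\end{proof}

\subsection{Differentially Algebraic Models}

We now show that (C3) follows from the form of the density, so that no explicit consistent estimator has to be known in advance. In this subsection, the observations are iid and real, with Lebesgue density $p_\theta$.

\begin{defi}\label{def:DA}
The model is \emph{differentially algebraic} if there are a zero set $V\subseteq\C^N$ of real polynomials, real polynomial maps $F,h,G$, a closed-form map $\Psi$, open sets $I_\theta\subseteq\R$, and $C^1$ maps $y_\theta:I_\theta\to V\cap\R^N$ with first coordinate $x$, such that on $I_\theta$,
\[
y_\theta'=F(y_\theta),\qquad p_\theta=h(y_\theta),\qquad\phi(\theta)=\Psi(G(y_\theta)).
\]
It is \emph{identifiable over $\C$} if $G(y)=G(z)$ whenever $y,z\in V$ have the same first coordinate and the local holomorphic solutions started at $y$ and $z$ produce the same output $h$.
\end{defi}

A density composed of arithmetic operations, powers, exponentials, logarithms and trigonometric functions satisfies such a differential system away from its singularities. One takes as coordinates $x$, the constants, the subexpressions, and the reciprocals and trigonometric companions that appear on differentiation. The normalizing constant is just another unknown. The substantive requirement is thus that the parameter be recoverable from quantities that are identifiable over $\C$.

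\begin{thm}\label{thm:DA}
Let the model be differentially algebraic and identifiable over $\C$, and let $x_*$ be either $X_1$ or a constant. Suppose that, with high probability, $x_*\in I_{\theta_n}$ and $\Psi$ is $\ell_n$-Lipschitz on the closed ball of radius $1/\ell_n$ about $G(y_n)$, where $y_n=y_{\theta_n}(x_*)$ and $\ell_n\ge1$. If
\begin{equation}\label{eq:growth}
\mu_n=\ell_n+\|y_n\|+\frac1{\dist(x_*,\R\setminus I_{\theta_n})}\prec\varepsilon_n^{-M},
\end{equation}
then (C3) holds, possibly with a smaller $b$ and a larger $M$.
\end{thm}

\begin{proof}
Put $h_0=h$ and $h_{j+1}=\nabla h_j\cdot F$. The output of the solution started at $y$ has Taylor coefficients $h_j(y)/j!$, and $p_\theta^{(j)}=h_j(y_\theta)$ on $I_\theta$. By Hilbert's basis theorem, the ideal generated by all the polynomials $h_j(y)-h_j(z)$ is generated by those with $j\le r$, for some $r$. Hence $(V,H,G)$ is identifying for $H(y)=(y_1,h_0(y),\dots,h_r(y))$.

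We estimate $H(y_n)$ by the usual kernel estimators of density derivatives. Let $\mathcal K$ be the probability density proportional to $\max(0,1-v^2)^{r+1}$, set $w=n^{-1/(2r+4)}$, and define $T_n=(x_*,T_{n,0},\dots,T_{n,r})$ by
\[
T_{n,j}=\frac1{(n-1)w^{j+1}}\sum_{i=2}^n\mathcal K^{(j)}\Bigl(\frac{x_*-X_i}{w}\Bigr).
\]
This statistic has fixed closed form. Let $\bar T_{n,j}$ be the conditional mean of $T_{n,j}$ given $X_1$. Hoeffding's inequality gives $|T_{n,j}-\bar T_{n,j}|\prec n^{-1/2}w^{-r-1}=w$.

For the bias, let $P=C\mu_n^C$, with $C\ge2$ so large that $\|F\|$ and $|h_0|,\dots,|h_{r+1}|$ are at most $P$ on the unit ball about $y_n$. The interval $|x-x_*|\le1/P$ lies in $I_{\theta_n}$, and the solution cannot leave that ball on this interval. Thus $|p_{\theta_n}^{(j+1)}|\le P$ there for $j\le r$. If $w\le1/P$, integration by parts gives
\[
|\bar T_{n,j}-h_j(y_n)|=\Bigl|\int\mathcal K(v)\bigl[p_{\theta_n}^{(j)}(x_*-wv)-p_{\theta_n}^{(j)}(x_*)\bigr]dv\Bigr|\le Pw .
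\]
If $w>1/P$, the same difference is at most $Cw^{-r-1}+P\le CP^{r+2}w$. In both cases $\|T_n-H(y_n)\|\prec wP^{r+2}$, and \eqref{eq:growth} gives (C3) with $b=1/(2r+4)$.
\end{proof}

At a fixed parameter, \eqref{eq:growth} is automatic and no surrogate is needed.

\begin{coro}\label{cor:fixed}
Let the model be differentially algebraic and identifiable over $\C$, with $\phi$ the identity, $X_1\in I_\theta$ almost surely, and $\Psi$ Lipschitz near each $G(y_\theta(x))$. Suppose that the score and its Jacobian are in closed form and that Cram\'er's regularity conditions hold, including nonsingular Fisher information and locally dominated third derivatives of the log density. Let $\hat\theta_n$ be a consistent root of the likelihood equation. For every $K$, there is one estimator $\theta_n^*$ of fixed closed form such that $\theta_n^*-\hat\theta_n=\op(n^{-K})$ at every $\theta$.
\end{coro}

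\begin{proof}
Let $\mathcal R$ consist of the constant sequences, and take $\nu=0$, $\varepsilon_n=1$, $R_n=I$ and $\tilde u_n=0$. Let $Q_n$ be the average score. Consistency gives (C1). Under Cram\'er's conditions, $\hat\theta_n-\theta=\Op(n^{-1/2})$, the matrix $J_{Q_n}(\hat\theta_n)$ has a nonsingular limit, and the second derivatives of $Q_n$ are $\Op(1)$ uniformly near $\theta$. This gives (C2). With $x_*=X_1$, the variable $\mu_n$ can be chosen finite and independent of $n$, so \eqref{eq:growth} holds. Apply Theorems~\ref{thm:DA} and~\ref{thm:main}.
\end{proof}

\subsection{The Limits of Elementary Corrections}

One might hope to remove a rate restriction more simply, by retaining further terms or by correcting the bias of the surrogate root. We show that this fails when the underlying expansion diverges, even if the formula depends on $n$ and is tailored to the parameter sequence.

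Call a set or function \emph{tame} if it is definable in $\R_{\mathrm{an,exp}}$, the real field with the exponential function and the restricted analytic functions. Tame functions include all finite formulas built from arithmetic, real powers, exponentials, logarithms, trigonometric functions on bounded intervals, real roots of polynomials, and case distinctions by inequalities. We use two known facts.

\begin{description}
\item[(F1)] The structure $\R_{\mathrm{an,exp}}$ is o-minimal \citep{DM}. Thus a tame subset of $\R$ is a finite union of points and intervals, the number of pieces is bounded in a tame family, and a tame function of one variable is eventually continuous and either constant or strictly monotone \citep[Chapter~3]{Dries}.
\item[(F2)] If a tame function has an asymptotic expansion $f(x)\sim\sum_{j\ge0}c_jx^{-j}$ as $x\to\infty$, then $\sum_jc_jz^j$ has a positive radius of convergence \citep[Section~5]{DMM}. Those authors used this fact to show that the gamma function is not tame.
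\end{description}

\begin{thm}\label{thm:barrier}
Let $\theta_n=g(n)$, where $g$ is tame, $g(x)\to\infty$ and $\log g(x)/\log x\to0$. Suppose that real statistics satisfy $S_n=s(\theta_n)+\Op(n^{-b})$ for some $b>0$. Suppose also that $s(x)-s_0(x)\sim\sum_{j\ge0}c_jx^{-j}$, where $s_0$ is tame and $\sum_jc_jz^j$ has radius of convergence zero. Then every tame $F:\R^2\to\R$ satisfies
\[
\min\bigl\{\PP(F(n,S_n)>\theta_n),\ \PP(F(n,S_n)\le\theta_n)\bigr\}\longrightarrow0 .
\]
In particular, no positive rescaling of $F(n,S_n)-\theta_n$ has a nondegenerate normal limit.
\end{thm}

\begin{proof}
Let $E_x=\{t:F(x,t)>g(x)\}$. By (F1), the sets $\partial E_x$ are finite and of bounded cardinality. Let $t_i(x)$ be the $i$th smallest point of $\partial E_x$, or zero if there is no such point. Each $t_i$ is tame.

Suppose that the conclusion fails. The interval $|t-s(\theta_n)|\le n^{-b/2}$ contains $S_n$ with probability tending to one. For infinitely many $n$, it must therefore meet both $E_n$ and its complement, and so contain a point of $\partial E_n$. Hence there is one index $i$ such that $|t_i(n)-s(\theta_n)|\le n^{-b/2}$ for infinitely many $n$.

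By (F1), $g$ is invertible on a half-line, and $f=t_i\circ g^{-1}-s_0$ is tame. Fix $J\ge0$. Since $n^{-b/2}=o(\theta_n^{-J-1})$, the tame set
\[
\Bigl\{x:\Bigl|f(x)-\sum_{j\le J}c_jx^{-j}\Bigr|\le x^{-J-1/2}\Bigr\}
\]
contains $\theta_n$ for infinitely many $n$. It is unbounded above, so it contains a half-line. As $J$ was arbitrary, $f(x)\sim\sum_jc_jx^{-j}$, which contradicts (F2).
\end{proof}

\subsection{A Construction and Verification Procedure}

In a given model, the theory is applied in three stages.

\begin{enumerate}
\item \emph{Control the two roots.} Choose $R_n$ and $\varepsilon_n$, obtain (C1) from \eqref{eq:TZ} or directly, and bound second derivatives for (C2). Lemma~\ref{lem:scalar} does this for scalar equations of the form $m(u)=\tilde u_n$.
\item \emph{Supply a pilot.} If an explicit moment estimator exists, (C3) can usually be checked with the trivial triple. Otherwise, use an identifying system of moments or Theorem~\ref{thm:DA}.
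\item \emph{Correct and transfer.} Form \eqref{eq:est} and apply Corollary~\ref{cor:transfer}.
\end{enumerate}

Table~\ref{tab:rates} records the outcome for the six models of TZ. All six have explicit moment estimators, for which Newton correction at a fixed parameter is classical, so they need only the trivial triple. Sections~\ref{sub:gg} and~\ref{sub:bimodal} use Theorem~\ref{thm:DA}. In the examples, a star denotes the estimator \eqref{eq:est} with $k$ sufficiently large for the prescribed $K$, and $\nu=0$ unless stated otherwise.

\begin{table}[ht]
\centering
\begin{tabular}{l|ll}
\hline
model and regime & TZ & corrected estimator\\
\hline
gamma, known rate, $\alpha_n\to\infty$ & $\alpha_n\gg n^{1/3}$ & none\\
gamma, unknown rate, $\alpha_n\to\infty$ & $\alpha_n\gg n^{1/6}$ & none\\
gamma regression, $\varphi_n\to0$ & $\varphi_n\ll n^{-1/4}$ & none\\
zeta, $u_n=2^{-s_n}\to0$ & $n^{-1}\ll u_n\ll n^{-1/(2\log_23-1)}$ & $n^{-1}\ll u_n$\\
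von Mises, $\kappa_n\to\infty$ & $\kappa_n\gg n^{1/4}$ & none\\
generalized Pareto, $\xi_n\to0$ & $n^{-1/2}\ll\xi_n\ll n^{-1/4}$ & $n^{-1/2}\ll\xi_n$\\
\hline
\end{tabular}
\caption{Rate conditions for first-order equivalence with the MLE. The two that remain serve to make the MLE an interior root with probability tending to one.}
\label{tab:rates}
\end{table}

\section{Worked Examples: the Gamma Distribution}\label{sec:gamma}

We use the expansion $\psi(x)\sim\log x-1/(2x)-\sum_{j\ge1}\mathsf B_{2j}/(2jx^{2j})$, where the $\mathsf B_{2j}$ are the Bernoulli numbers. It diverges for every $x$ and may be differentiated term by term \citep[6.3.18 and 6.4.11]{AS}.

\subsection{Fixed Rate Parameter}\label{sub:known}

\subsubsection{Verification of Approximation}

Let $\mathcal R$ contain all sequences $\alpha_n\ge1$, and let $\nu$ be arbitrary. In the chart $u=1/(\alpha-1/2)$, the surrogate root is $\tilde u_n=e^{-S_n}$ and $Q_n(u)=m(u)-\tilde u_n$, where
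\[
m(u)=\exp\{-\psi(1/2+1/u)\}=u-u^3/24+O(u^5).
\]
The function $m$ extends smoothly to $u=0$ and has $m'>0$.

The variables $\log(\beta X_i)-\psi(\alpha)$ and $(\beta X_i-\alpha)/\sqrt\alpha$ are centered. Their cumulants of order $j\ge2$ are $\psi^{(j-1)}(\alpha)$ and $(j-1)!\,\alpha^{1-j/2}$, which are bounded over $\alpha\ge1$. Their sample means therefore have $2j$th moments $O(n^{-j})$, and Markov's inequality gives
\[
|S_n-\psi(\alpha_n)|\prec n^{-1/2}\dand|\beta\bar X_n-\alpha_n|\prec(\alpha_n/n)^{1/2}.
\]
Since $\tilde u_n/m(u_n)=\exp\{\psi(\alpha_n)-S_n\}$, Lemma~\ref{lem:scalar} applies with $a=2$. It gives (C1) and (C2), with $\varepsilon_n\asymp\alpha_n^{-2}$. The second bound gives (C3), with $T_n=\beta\bar X_n$, $y_n=\alpha_n$ and $\Psi=\phi$.

By Theorem~\ref{thm:main}, $|u_n^*-\hat u_n|\le n^{-K-1}u_n^3$ with high probability. Since $\hat u_n\asymp u_n\asymp1/\alpha_n$, inverting the chart gives $|\alpha_n^*-\hat\alpha_n|\le n^{-K}/\alpha_n$ with high probability. The sequence was arbitrary, so \eqref{eq:gammaunif} follows.

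\subsubsection{Asymptotic Distribution}

For any $\alpha_n\to\infty$, Lemma~A.4 of TZ gives $\sqrt{n\alpha_n}\,(S_n-\psi(\alpha_n))\inD\mathcal N(0,1)$. Because $\hat\alpha_n/\alpha_n\to1$ in probability and $\psi'(x)\sim1/x$, the mean value theorem gives $\sqrt{n/\alpha_n}\,(\hat\alpha_n-\alpha_n)\inD\mathcal N(0,1)$. By \eqref{eq:gammaunif}, the same limit holds for $\alpha_n^*$ when $K\ge1$.

The agreement extends to any prescribed order. The density of $\log(\beta X_1)$ is at most $\alpha^\alpha e^{-\alpha}/\Gamma(\alpha)\le\sqrt\alpha$, so the density of $\psi(\hat\alpha_n)=S_n$ is at most $n\sqrt\alpha$. With high probability, $|\psi(\alpha_n^*)-\psi(\hat\alpha_n)|\le Cn^{-K}\alpha^{-2}$. Since $\psi$ is increasing, taking $K>\nu+1$ gives
\[
\sup_{\alpha\ge1}\ \sup_{x>0}\ \bigl|\PP_\alpha^{\otimes n}(\alpha_n^*\le x)-\PP_\alpha^{\otimes n}(\hat\alpha_n\le x)\bigr|=o(n^{-\nu}).
\]
Thus any Edgeworth expansion of the distribution function of the MLE with remainder $o(n^{-\nu})$ is also one for $\alpha_n^*$.

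\subsubsection{Comparison with Other Corrections}

Suppose that $\alpha_n\to\infty$ and that Newton's method for $Q_n$ is started at $\tilde u_n$. With probability tending to one, its errors satisfy $|e_0|\asymp u_n^3$ and $|e_{j+1}|\asymp u_ne_j^2$, because $m''(u)\sim-u/4$. Hence $|e_k|\asymp u_n^{2^{k+2}-1}$. The standard error in the chart is of order $(u_n^3/n)^{1/2}$, so the $k$th iterate is first-order equivalent to the MLE if and only if $\alpha_n^{2^{k+3}-5}/n\to\infty$.

For tame functions of the sufficient statistic, we can say exactly how far the restriction can be relaxed.

\begin{coro}
Let $\alpha_n=g(n)\to\infty$ with $g$ tame. There is a tame $F$ with $\sqrt{n/\alpha_n}\,(F(n,S_n)-\hat\alpha_n)=\op(1)$ if and only if $\alpha_n\ge n^\eta$ eventually, for some $\eta>0$.
\end{coro}

\begin{proof}
By (F1), $\log g(x)/\log x$ has a limit in $[0,\infty]$. If the limit is zero, Theorem~\ref{thm:barrier} applies with $s=\psi$ and $s_0=\log$. It excludes the normal limit that equivalence would imply. If the limit is positive, evaluate the degree-$J$ Taylor polynomial of $m^{-1}$ about zero at $\tilde u_n$, and apply $\phi^{-1}$. The result differs from $\hat\alpha_n$ by $\Op(\alpha_n^{1-J})$, which suffices for large $J$.
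\end{proof}

\subsection{Unknown Rate Parameter}

Let $\alpha_n\to\infty$ with $\beta$ fixed, and profile out the rate. In the chart $u=1/(2\alpha)+1/(12\alpha^2)$, the likelihood equation is $m(u)=\tilde u_n$, where
\[
m(u)=\log\alpha-\psi(\alpha)=u+O(u^4)\dand\tilde u_n=\log\bar X_n-\frac1n\sum_i\log X_i .
\]
Again $m$ extends smoothly to zero and $m'>0$. The proof of Lemma~A.8(iii) of TZ shows that $\sqrt n(\tilde u_n-m(u_n))/u_n\inD\mathcal N(0,2)$. Their rate condition is used only to replace $m(u_n)$ by $u_n$. Lemma~\ref{lem:scalar} therefore applies with $a=3$.

For (C3), let $T_n$ consist of the first two sample moments and let $y_n$ be its mean. Then $\|y_n\|=O(\alpha_n^2)$ and $\|T_n-y_n\|=\Op(\alpha_n^2n^{-1/2})$. Take $\Psi(y)=v/2+v^2/12$ with $v=y_2/y_1^2-1$, which has bounded derivatives near $y_n$. With $\beta_n^*=\alpha_n^*/\bar X_n$, Theorem~\ref{thm:main} gives
\[
\frac{\alpha_n^*}{\hat\alpha_n}=\frac{\beta_n^*}{\hat\beta_n}=1+\op(n^{-K})
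\]
along every sequence $\alpha_n\to\infty$. The relative standard errors are of order $n^{-1/2}$, so first-order equivalence follows.

\subsection{Gamma Regression}

As in Section~3.3 of TZ, let $Y_i=Z_i\exp(x_i^\intercal\beta_0)$, where the $Z_i$ are iid gamma variables with mean one and variance $\varphi_n\to0$. The covariates are bounded, their first coordinate is one, and $n^{-1}\sum_ix_ix_i^\intercal$ has a positive definite limit. The surrogate root consists of the mean squared residual $\tilde\varphi_n$ and the coefficient $\tilde\beta_n$ from least squares on the log responses. In the coordinates $u=(\varphi,\beta)$,
\[
Q_n(u)=\begin{pmatrix}g(\varphi)-\mathcal D_n(\beta)\\ \nabla\mathcal D_n(\beta)\end{pmatrix},\qquad
\mathcal D_n(\beta)=\frac1n\sum_ih\bigl(Y_ie^{-x_i^\intercal\beta}\bigr),
\]
where $g(\varphi)=-\log\varphi-\psi(1/\varphi)$ and $h(z)=z-1-\log z$.

Take $R_n=\diag(\varphi_n^{-1},\varphi_n^{-1/2}I)$ and $\varepsilon_n=\min(1,\tilde\varphi_n)^{1/2}$. Lemma~A.10 of TZ gives
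\[
\|\hat u_n-u_n\|_n=\Op(n^{-1/2})\dand\|\tilde u_n-u_n\|_n=\Op(\varphi_n^{1/2}+n^{-1/2}),
\]
and hence (C1). At the root, $J_{Q_n}=\diag(g'(\hat\varphi_n),\nabla^2\mathcal D_n(\hat\beta_n))$. This matrix commutes with $R_n$, and the proof of the same lemma shows that its inverse is $\Op(1)$. Up to sign, the nonzero second derivatives of $x\mapsto R_nQ_n(\hat u_n+R_n^{-1}x)$ are $\varphi_ng''$, $\nabla^2\mathcal D_n$ and $\varphi_n^{1/2}\nabla^3\mathcal D_n$. With high probability, they are bounded on $\|x\|\le1/2$ by $C(1+n^{-1}\sum_iZ_i)$. This proves (C2).

For (C3), let $m_n$ be the mean of $\log Z_1$ and let $e_0$ be the intercept direction. The least squares covariance formula gives $\tilde\beta_n=\beta_0+m_ne_0+\Op(n^{-1/2})$. Let $T_n$ consist of $\tilde\beta_n$ and the first two sample moments of $Y_i\exp(-x_i^\intercal\tilde\beta_n)$. Then $T_n=y_n+\Op(n^{-1/2})$ and $u_n=\Psi(y_n)$, where
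\[
y_n=\bigl(\beta_0+m_ne_0,\ e^{-m_n},\ (1+\varphi_n)e^{-2m_n}\bigr)\dand
\Psi(y)=\bigl(y_3/y_2^2-1,\ y_1+e_0\log y_2\bigr).
\]
The map $\Psi$ is smooth near $\lim y_n=(\beta_0,1,1)$. Theorem~\ref{thm:main} yields $\sqrt n\,R_n(u_n^*-\hat u_n)=\op(n^{-K})$, so $u_n^*$ has the normal limit of the MLE for every $\varphi_n\to0$.

\section{Additional Examples}\label{sec:more}

\subsection{Zeta Distribution}

Let $\PP(X=j)=j^{-s}/\zeta(s)$ for $j\ge1$, put $u=2^{-s}$, and suppose that $u_n\to0$ and $nu_n\to\infty$. The likelihood equation is $m(u)=\tilde u_n$, where
\[
m(u)=\frac1{\log2}\sum_{j\ge2}\Lambda(j)u^{\log_2j}\dand\tilde u_n=\frac1n\sum_i\log_2X_i,
\]
and $\Lambda$ is the von Mangoldt function. With $a=\log_23-1$, termwise differentiation gives $m(u)=u+O(u^{1+a})$, $m'(u)\to1$ and $um''(u)=O(u^a)$. Appendix~B.2 of TZ gives $\tilde u_n-m(u_n)=\Op(\sqrt{u_n/n})$, so Lemma~\ref{lem:scalar} applies.

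For (C3), let $T_n$ consist of the relative frequencies of the values $j=1,2$, which are averages of $\max(0,1-|X_i-j|)$. Let $y_n\to(1,0)$ be its mean, and take $\Psi(y)=y_2/y_1$. We conclude that $s_n^*-\hat s_n=\op(n^{-K})$. The remaining condition $nu_n\to\infty$ is necessary for the MLE to be finite with probability tending to one.

\subsection{von Mises Distribution}

Let the concentration $\kappa_n$ tend to infinity, and retain the explicit MLE of the location. Write $A=I_1/I_0$ for the Bessel ratio and $\bar R_n$ for the mean resultant length. In the chart $u=1/(2\kappa)+1/(8\kappa^2)$, the likelihood equation is $m(u)=\tilde u_n$, with $m(u)=1-A(\kappa)=u+O(u^3)$ and $\tilde u_n=1-\bar R_n$.

By the identity $A'=1-A/\kappa-A^2$, the expansion $1-A(\kappa)\sim\sum_{j\ge1}c_j\kappa^{-j}$ may be differentiated term by term, so $m$ extends smoothly to zero. Appendix~C.2 of TZ gives $\bar R_n-A(\kappa_n)=\Op(\kappa_n^{-1}n^{-1/2})$, and Lemma~\ref{lem:scalar} applies with $a=2$.

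For (C3), let $T_n$ consist of the moduli of the first two sample trigonometric moments. It is within $\Op(n^{-1/2})$ of $y_n=(A(\kappa_n),1-2A(\kappa_n)/\kappa_n)\to(1,1)$. Take $\Psi(y)=v/2+v^2/8$ with $v=(1-y_2)/(2y_1)$. Then $u_n^*-\hat u_n=\op(n^{-K}u_n^3)$, and hence $\kappa_n^*-\hat\kappa_n=\op(n^{-K}/\kappa_n)$.

The same differential equation gives $c_1=1/2$ and
\[
2c_{j+1}=(j-1)c_j+\sum_{i=1}^jc_ic_{j+1-i}.
\]
All $c_j$ are therefore positive and $c_{j+1}\ge(j-1)c_j/2$, so the series diverges. By Theorem~\ref{thm:barrier}, no tame function of $(n,\bar R_n)$ is asymptotically normal about $\kappa_n=\log n$.

\subsection{Generalized Pareto Distribution}

Consider the restricted model in Section~4.3 of TZ, with shape $\xi_n\to0$ and $\sqrt n\,\xi_n\to\infty$. The location is estimated by the sample minimum, and we write $Y_i$ for the excesses over it. With $u=(\sigma,\xi)$, let $Q_n$ be the gradient of
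\[
-\log\sigma-\frac{1+\xi}{n}\sum_i\frac{Y_i}\sigma\,\chi\Bigl(\frac{\xi Y_i}\sigma\Bigr),\qquad
\chi(x)=\frac{\log(1+x)}x=\int_0^1\frac{dt}{1+tx}.
\]
We regard $\chi$, with $\chi(0)=1$, as a standard function. Take $R_n=I$ and $\varepsilon_n=1$. Propositions~D.1 and~D.2 of TZ give $\hat u_n-u_n=\Op(n^{-1/2})$ and $\tilde u_n-\hat u_n=\op(1)$. The proof of their Theorem~D.1 shows that $J_{Q_n}(\hat u_n)$ has a nonsingular limit.

Every fixed moment of $X_i$ is eventually bounded, so $\max_iY_i\prec1$. With high probability, therefore, $\xi Y_i/\sigma\ge-1/2$ for all $i$ throughout the ball of radius $n^{-\delta}$ about $\hat u_n$. Each derivative of $\chi$ is bounded on $[-1/2,\infty)$. The second derivatives of $Q_n$ on this ball are thus at most $Cn^{-1}\sum_i(1+Y_i)^4=\Op(1)$, and (C1) and (C2) hold.

For (C3), let $T_n$ consist of the first two sample moments of the $Y_i$. By Lemma~D.1 of TZ, it is within $\Op(n^{-1/2})$ of
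\[
y_n=\Bigl(\frac\sigma{1-\xi_n},\ \frac{2\sigma^2}{(1-\xi_n)(1-2\xi_n)}\Bigr).
\]
The relations $1-2\xi=y_1^2/(y_2-y_1^2)$ and $\sigma=(1-\xi)y_1$ define a map $\Psi$ that is smooth near $(\sigma,2\sigma^2)$. Hence $u_n^*-\hat u_n=\op(n^{-K})$, without the condition $\xi_n\ll n^{-1/4}$.

\subsection{Generalized Gamma Distribution}\label{sub:gg}

The family of \citet{Stacy} has density $p(x)\propto x^{a-1}\exp(-\tau x^\eta)$ on $(0,\infty)$, with $a,\eta,\tau>0$. Its moment equations involve ratios of gamma functions of two unknown parameters. With $z=\eta\tau x^\eta$, we have
\[
z'=\eta z/x\dand p'=(a-1-z)p/x .
\]
This is a polynomial system in $(x,a,\eta,z,p)$ and the reciprocals of $x,\eta,z,p$. Let $V$ be defined by the four reciprocal relations. Along any complex solution starting in $V$, the function $s=xp'/p$ satisfies
\[
s=a-1-z,\qquad xs'=-\eta z,\qquad x(xs')'=-\eta^2z .
\]
Since $\eta z\ne0$, the output and the first coordinate determine $G=(x,a,\eta,z)$. The relation $\tau=zx^{-\eta}/\eta$ supplies $\Psi$.

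The Fisher information is nonsingular because $1$, $\log x$, $x^\eta$ and $x^\eta\log x$ are linearly independent. The parameter derivatives of the log density up to order three are locally dominated by $C(1+x^C)(1+|\log x|)^3$. Corollary~\ref{cor:fixed} therefore gives an estimator of all three parameters that has fixed closed form and is within $\op(n^{-K})$ of the consistent likelihood root.

\subsection{A Bimodal Family}\label{sub:bimodal}

Our last example combines a surrogate with the kernel pilot. Let $p(x)\propto\exp(\tau x+\kappa x^2)$ on $(-1,1)$, with $\tau$ fixed and $\kappa_n\to\infty$, so that the mass gathers near both endpoints. Put $v=1/\kappa$ and $u=(\tau,v)$. The normalizing integral
\[
Z(\tau,v)=\int_{-1}^1e^{\tau x-(1-x^2)/v}\,dx=\int_0^1e^{-s/v}\,\frac{\cosh(\tau\sqrt{1-s})}{\sqrt{1-s}}\,ds
\]
can be expressed through the imaginary error function. Split the last integral with a smooth cutoff, and substitute $s=vw$ in the part near zero. The other part and all its derivatives are exponentially small as $v\downarrow0$. It follows that $Z/v$ extends smoothly to $v=0$, with value $\cosh\tau$.

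The likelihood equation is $m(u)=S_n$, where
\[
m=(\partial_\tau\log Z,\ v^2\partial_v\log Z)\dand S_n=\frac1n\sum_i(X_i,\ 1-X_i^2).
\]
Replacing $m$ by $(\tanh\tau,v)$ gives $\tilde u_n=(\operatorname{artanh}S_{n,1},S_{n,2})$. Take $R_n=\diag(1,\kappa_n)$ and $\varepsilon_n=S_{n,2}$. On $\|x\|\le1/2$, the map $x\mapsto R_nm(u_n+R_n^{-1}x)$ differs from $(\tanh(\tau+x_1),1+x_2)$ by $O(v_n)$ in the $C^2$ norm. The variance of $1-X^2$ is $v^2\partial_vm_2=O(v^2)$, so $\|S_n-m(u_n)\|_n=\Op(n^{-1/2})$. The inverse function theorem now gives $\|\hat u_n-u_n\|_n=\Op(n^{-1/2})$ and $\|\tilde u_n-\hat u_n\|_n=\Op(v_n)$. Since $\varepsilon_n/v_n\to1$ in probability, these bounds and the $C^2$ estimate prove (C1) and (C2).

The equation $p'=(\tau+2\kappa x)p$ makes the model differentially algebraic, with state $(x,\tau,\kappa,p,1/p)$. It identifies $G=(\tau,\kappa)$ over $\C$, and we take $\Psi(\tau,\kappa)=(\tau,1/\kappa)$. Moreover,
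\[
\sup p=O(\kappa_n),\qquad\PP(p(X_1)<t)\le2t,\qquad\PP(1-|X_1|<t)\le C\kappa_nt,
\]
which gives \eqref{eq:growth} with $x_*=X_1$.

Here the bound on the surrogate error gives first-order equivalence only if $\kappa_n\gg\sqrt n$. The kernel estimates have the opposite defect, since their bandwidth exceeds the width of the two peaks when $\kappa_n$ grows quickly. Their combination \eqref{eq:est} nevertheless satisfies $\|u_n^*-\hat u_n\|_n=\op(n^{-K})$ for every $\kappa_n\to\infty$.

\section{Discussion}\label{sec:disc}

The need for a fast-moving parameter can be removed within the class of closed-form estimators of fixed length. Theorem~\ref{thm:main} improves the bound \eqref{eq:TZ} by any power of $n$, and Corollary~\ref{cor:transfer} converts that improvement into uniform and higher-order agreement with the exact root. Theorem~\ref{thm:barrier} explains why longer truncations and elementary bias corrections cannot achieve the same for the gamma shape or the von Mises concentration.

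These results have limitations. They require a smooth exact equation, which \eqref{eq:TZ} does not, and the corrected estimator evaluates that equation and its Jacobian. The exponents supplied by the Nullstellensatz may be very poor. The general construction should therefore be read as an existence result, and we make no claim about its accuracy at moderate sample sizes. Theorem~\ref{thm:DA} covers only real iid observations, although Theorem~\ref{thm:main} has no such restriction.

Two questions remain open. The first is whether Theorem~\ref{thm:barrier} persists when polygamma or Bessel functions are admitted into the formula. The second is to characterize the models that have closed-form pilots when the complex identification problem has finitely many solutions instead of one, a case in which radicals can succeed although rational formulas fail.

\appendix

\section{Technical Results}

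\subsection{Rational Formulas on Strata}

We use two standard facts about a dominant morphism of irreducible complex varieties. First, its image contains a nonempty Zariski-open set. Second, a regular function that is constant on its fibers is the pullback of a rational function. See \citet[AG.10 and AG.18.2]{Borel}. In general characteristic such a function is purely inseparable over the function field of the target, so in characteristic zero it belongs to that field.

\begin{lemm}\label{lem:strata}
Let $(V,H,G)$ be identifying. There are scalar real polynomials $A_1,\dots,A_L$ and vector-valued real polynomials $B_1,\dots,B_L$ such that the sets
\[
V_j=\{y\in V:A_i(H(y))=0\text{ for all }i<j\}
\]
satisfy $V_{L+1}=\emptyset$, and $(A_j\circ H)\,G=B_j\circ H$ on $V_j$ for each $j\le L$.
\end{lemm}

\begin{proof}
Let $W\subseteq V$ be a nonempty zero set of real polynomials. We claim that there are real $A$ and $B$ such that $A\circ H$ is not identically zero on $W$ and
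\begin{equation}\label{eq:stratum}
(A\circ H)\,G=B\circ H\quad\text{on }W .
\end{equation}
Applying the claim to $V_1,V_2,\dots$ in turn produces a strictly decreasing chain of algebraic sets. Such a chain is finite, so it reaches the empty set, and the lemma follows.

Let $Y$ be the Zariski closure of $H(W)$, and let $Y_1$ be an irreducible component of $Y$. Some irreducible component $W_1$ of $W$ is mapped dominantly to $Y_1$. Since $G$ is constant on the fibers of $H$ in $W_1$, the second fact gives complex polynomials $A^0$ and $B^0$ that satisfy the identity in \eqref{eq:stratum} on $W_1$, with $A^0$ not identically zero on $Y_1$.

By the first fact, $Y\setminus H(W_1)$ lies in an algebraic set that does not contain $Y_1$. Choose a polynomial $E$ that vanishes on this set but not identically on $Y_1$, and put $A=EA^0$ and $B=EB^0$. For $y\in W$, either $E(H(y))=0$, or $H(y)=H(z)$ for some $z\in W_1$. In the second case $G(y)=G(z)$. Thus \eqref{eq:stratum} holds on all of $W$. As $Y_1$ is irreducible, $A$ is not identically zero on $Y_1$, so $A\circ H$ is not identically zero on $W$.

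Finally, $W$ is invariant under complex conjugation, and $H$ and $G$ have real coefficients. Hence \eqref{eq:stratum} still holds when the coefficients of $A$ and $B$ are conjugated. It therefore holds for their real parts and for their imaginary parts. For at least one of these two pairs, $A\circ H$ is not identically zero on $W$.
\end{proof}

\subsection{Scalar Moment Equations}

\begin{lemm}\label{lem:scalar}
Let $Q_n(u)=m(u)-\tilde u_n$, where $m$ is $C^2$ with $m'>0$ on $(0,\bar u)$. Suppose that for some $a>0$, as $u\downarrow0$,
\[
m(u)=u+O(u^{1+a}),\qquad m'(u)\to1,\qquad um''(u)=O(1).
\]
Suppose also that $0<u_n\le t_0<\bar u$, that $|\tilde u_n-m(u_n)|\prec n^{-1/2}$, and that $|\tilde u_n/m(u_n)-1|\le\eta$ with high probability for every $\eta>0$. Then (C1) and (C2) hold with $R_n=1/u_n$, $\varepsilon_n=\min(1,\tilde u_n)^a$, $b=1/2$ and $M=1/a$. Moreover, with high probability,
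\[
\varepsilon_n\asymp u_n^a,\qquad|\hat u_n-u_n|\le C|\tilde u_n-m(u_n)|,\qquad|\tilde u_n-\hat u_n|\le Cu_n^{1+a}.
\]
\end{lemm}

\begin{proof}
Choose $t_0<t_1<t_2<\bar u$. On $(0,t_2]$, we have $m(u)\asymp u$, $m'(u)\asymp1$, $|m(u)-u|\le Cu^{1+a}$ and $|m''(u)|\le C/u$. With high probability, $\tilde u_n\asymp u_n$ and $0<\tilde u_n<m(t_1)$. On this event $\varepsilon_n\asymp u_n^a$, and the root $\hat u_n=m^{-1}(\tilde u_n)$ lies in $(0,t_1)$ and satisfies $\hat u_n\asymp u_n$.

The mean value theorem gives the bound on $|\hat u_n-u_n|$, and $|\tilde u_n-\hat u_n|=|m(\hat u_n)-\hat u_n|\le Cu_n^{1+a}$. These estimates prove (C1) and the first part of (C2). For the second part, $f_n''(x)=u_nm''(\hat u_n+u_nx)/m'(\hat u_n)$ is bounded by a constant on a fixed neighborhood of zero.
\end{proof}

\end{document}
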